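# SUMS OF HERMITIAN SQUARES AND TRACE INEQUALITIES IN VON NEUMANN ALGEBRAS HAVE COMPARABLE VOLUME RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blekherman proved that in fixed degree $2d\ge4$ the volume radius of the nonnegative forms exceeds that of the sums of squares by a power of the number $n$ of variables. This paper shows that no such gap occurs for traces on von Neumann algebras. We compare the noncommutative polynomials whose trace is nonnegative in every tracial von Neumann algebra with the sums of hermitian squares and commutators, normalizing both by the semicircular trace. In fixed degree and for large $n$, their volume radii agree up to a factor independent of $n$. The proof solves a random truncated tracial moment problem. For fixed $\ell\ge3$, with probability tending to one, a Gaussian perturbation of size $c_\ell n^{-\ell/4}$ of the semicircular moments of degree $\ell$ is realized exactly by bounded operators, with all lower moments unchanged. The corresponding questions for matrices remain open.

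## 1. Introduction

This paper asks how large a part of all polynomial trace inequalities can be certified by sums of hermitian squares and commutators. We determine the answer, on the scale of volume radii, for inequalities of fixed degree in many variables that hold in all tracial von Neumann algebras.

### 1.1. Motivation

Burgdorf, Cafuta, Klep and Povh [BCKP11] developed the tracial Gram matrix method. It uses one semidefinite program to decide whether a noncommutative (nc) polynomial lies in the cone $\Theta^2$ of sums of hermitian squares and commutators. Membership in $\Theta^2$ proves a trace inequality. Not every trace inequality arises in this way [KS08], although the certificate is reported in [BCKP11] to work well in optimization.

The two neighboring theories make opposite predictions about the size of the gap. For operator inequalities there is none, by Helton's theorem [Hel02]. For commutative forms of degree $2d$, the volume radii of the normalized cones of nonnegative forms and of sums of squares have a ratio of order $n^{(d-1)/2}$ [Ble06]. A growing gap also separates positive from completely positive maps [KMŠZ19]. We show that in the tracial case the ratio stays bounded.

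### 1.2. Related work and contribution

Following Klep, Scheiderer and Volčič [KSV23], we call a symmetric nc polynomial *trace-positive* if its trace is nonnegative on all self-adjoint tuples in all tracial von Neumann algebras. We denote this cone by $\mathcal P$. In [BCKP11] the term refers to matrices only. Since Connes' embedding problem has a negative answer [JNVWY20], the two settings have to be kept apart; see Remark 5.4.

Earlier comparisons with $\Theta^2$ include examples outside it [KS08, Qua15], equality of the cones on a space of bivariate sextics [Ker26], and a Positivstellensatz with denominators [KSV23]. We know of no previous volume comparison. The dual question is the truncated tracial moment problem, treated by flat extensions in [BK12]. Perturbations of the semicircular trace have been built from deformed Fock spaces, under the Yang–Baxter equation [BS94], and from planar maps or free transport, for potentials whose coefficients have small absolute sum [GM06, GS14]. The generic perturbations needed here satisfy neither hypothesis.

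Our results are the following, where $C$ is an absolute constant.

(a) For $d\ge2$ and $n\ge n_0(d)$, the cones $\Theta^2$ and $\mathcal P$ in degree $2d$, normalized by the semicircular trace, both have volume radius between $C^{-d}n^{-d/2}$ and $C^dn^{-d/2}$. This holds for forms and for inhomogeneous polynomials (Theorem 5.1).

(b) Fix $\ell\ge3$. Add $3000^{-\ell}n^{-\ell/4}$ times a symmetrized Gaussian tensor to the semicircular moments of degree $\ell$. With probability tending to one, the resulting sequence, truncated at degree $\ell$, is exactly the moment sequence of a tuple in a tracial von Neumann algebra (Theorem 4.1). For even $\ell$ the exponent is optimal.

(c) For a Gaussian form of fixed degree $2d\ge4$, with probability tending to one, the tracial Gram matrix bound is within a factor $C^d$ of the maximal trace over the unit ball in tracial von Neumann algebras (Corollary 5.2).

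The trace in (b) is a sum over planar diagrams, and its construction combines several known ideas. The model is Gromov's theorem on random groups of density below $1/2$ [Gro93, Oll04], where one also uses only reduced diagrams and passes from local to global estimates. Irreducible maps and their cutting along geodesics appear in [BG14]. The iterated factorization along extreme minimum cuts is adapted from the planted clique lower bound [BHK+19]. Norm bounds in terms of minimum cuts are known for graph matrices and random tensor networks [AMP16, Has17, XFQT26]. To obtain operators, rather than pseudo-moments of bounded degree, we need an exact factorization in all degrees at once. We also need a norm bound that holds for networks of every size and loses only a constant per node.

## 2. Preliminaries

### 2.1. Polynomials and traces

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $\underline X=(X_1,\dots,X_n)$, with the involution $*$ that reverses words. We declare the words orthonormal, write $|f|$ for the resulting norm, and identify forms of degree $k$ with tensors in $(\mathbb R^n)^{\otimes k}$. The symbol $\|\cdot\|$ denotes the operator norm.

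Let $\Pi$ be the orthogonal projection that averages each word over its rotations and their reversals. A symmetric $f$ differs from $\Pi f$ by a sum of commutators, and $\Pi$ annihilates commutators. So the range of $\Pi$ represents the symmetric polynomials modulo cyclic equivalence. Let $\mathcal V_k$ be its homogeneous part of degree $k$. Then $n^k/(2k)\le\dim\mathcal V_k\le n^k$ for $k\geq1$.

A *tracial von Neumann algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$. Every symmetric element of $\Theta^2$ lies in $\mathcal P$.

The *semicircular trace* $\sigma$ assigns to a word the number of noncrossing pairings of its positions in which paired letters are equal. It is the distribution of a free semicircular family [NS06]. In particular $\sigma\ge0$ on $\mathcal P$. It takes the place of the Gaussian, or spherical, average in the commutative theory.

### 2.2. Volume radius

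The *volume radius* of a convex set $K$ in an $N$-dimensional Euclidean space with unit ball $B_N$ is
$$\operatorname{vrad}K=(\operatorname{vol}K/\operatorname{vol}B_N)^{1/N}.$$

**Lemma 2.1.** *Let $\gamma$ be a standard Gaussian vector in this space.*

(a) *If $\gamma\in K$ with probability at least $1/2$, then $\operatorname{vrad}K\ge\sqrt N/4$.*

(b) *If $\sup_{f\in K}|\langle\gamma,f\rangle|\le R$ with probability at least $1/2$, then $\operatorname{vrad}K\le4R/\sqrt N$.*

*Proof.* In (a), $\operatorname{vol}K\ge\frac12(2\pi)^{N/2}$, whereas $\operatorname{vol}B_N\le(2\pi e/N)^{N/2}$. For (b), apply (a) to the symmetric convex set $K'=\{y:\sup_{f\in K}|\langle y,f\rangle|\le R\}$. If $K'$ is unbounded, then $K$ has volume zero. Otherwise use $K\subseteq R(K')^\circ$ and the Blaschke–Santaló inequality $\operatorname{vrad}K'\cdot\operatorname{vrad}(K')^\circ\le1$ [Pis89]. ∎

## 3. Gaussian tensor networks

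In this section we prove the only probabilistic estimate needed for the construction of traces. Fix $\ell\ge3$. Let $g\in(\mathbb R^n)^{\otimes\ell}$ have independent standard Gaussian entries, and put $T=n^{-\ell/4}g$. The slots of $T$ are indexed by *colors* $c\in\mathbb Z/\ell$.

### 3.1. Networks and reduced values

**Definition 3.1.** A *network* $\Gamma$ has finitely many *nodes* and *terminals*. Each node has one *port* of each color. Each terminal is an *input* or an *output*. The ports and terminals are partitioned into pairs, called *wires*. A wire between two ports must join ports of the same color, and their nodes are then *adjacent*. We require every node to be connected, through wires and nodes, to some terminal. We call $\Gamma$ *planar* if its adjacency graph is planar. A *marking* is a set $G$ of disjoint pairs of adjacent nodes.

An assignment of indices in $\{1,\dots,n\}$ to the wires gives each node $x$ a multi-index $i(x)$. Form the product $\prod_xT_{i(x)}$, and for each $\{x,y\}\in G$ replace $T_{i(x)}T_{i(y)}$ by its expectation $n^{-\ell/2}\delta_{i(x),i(y)}$. Sum over all assignments with prescribed indices at the terminals. This gives a matrix $\Gamma[G]$, whose rows correspond to the inputs and whose columns correspond to the outputs. The *reduced value* of $\Gamma$ is
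$$[\![\Gamma]\!]=\sum_G(-1)^{|G|}\,\Gamma[G].$$

For a set $S$ of nodes, let $\kappa(S)$ count the wires with exactly one end in $S\cup\{\text{inputs}\}$. With $t(\Gamma)$ the number of terminals, put
$$\mu(\Gamma)=\min_S\kappa(S),\qquad e(\Gamma)=\frac{t(\Gamma)}4-\frac{\mu(\Gamma)}2 .$$
Under disjoint unions, reduced values multiply as tensor products and $e$ is additive.

**Example 3.2.** Join two nodes by $j$ wires, where $\ell/2<j<\ell$. Attach inputs to the other ports of the first node and outputs to those of the second. If $A$ is the corresponding $n^{\ell-j}\times n^j$ flattening of $T$, then $[\![\Gamma]\!]=AA^t-n^{j-\ell/2}I$ and $e(\Gamma)=0$. Both terms have large norm, but their difference has bounded norm with high probability.

### 3.2. Small networks

**Lemma 3.3.** *Let $\Gamma$ have $F\ge1$ nodes, and put $A=[\![\Gamma]\!]$. If $k\ge1$ and $2kF\le n^{1/8}$, then*
$$\mathbb E\operatorname{tr}(AA^t)^k\le n^{t(\Gamma)}\big(6^Fn^{e(\Gamma)}\big)^{2k}.$$

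*Proof.* Write $t,\mu,e$ for the parameters of $\Gamma$, and let $V=2kF$. Take copies $\Gamma_1,\dots,\Gamma_{2k}$ of $\Gamma$, with inputs and outputs exchanged in the even ones. Join the outputs of each copy to the inputs of the next, cyclically. The joints between $\Gamma_{2k}$ and $\Gamma_1$ that close the cycle form the *seam*.

Expand the expectation by Wick's formula. The alternating sums over markings cancel exactly those perfect matchings of the $V$ nodes that contain a pair of adjacent nodes of one copy. For each remaining matching $M$, join the equally colored ports of matched nodes. The wires then form $\nu(M)$ loops, and
$$\mathbb E\operatorname{tr}(AA^t)^k=\sum_Mn^{\nu(M)-\ell V/4}. \tag{1}$$

*Step 1: counting loops.* Give a node height $h=0$, $\frac12$ or $1$ according as its partner lies in an earlier copy, the same copy or a later copy. Give inputs height $0$ and outputs height $1$. The *variation* of a wire is the absolute difference of the heights of its ends. In one copy the total variation is
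$$\tfrac12\kappa(\{h=0\})+\tfrac12\kappa(\{h\le\tfrac12\})\ge\mu . \tag{2}$$
This holds for any assignment of the three heights to the nodes. Write the total variation of all copies as $2k\mu+\Delta_1$.

Use for the moment only the joints between nodes of height $\frac12$. They link the wires into *chains*, each inside one copy. A chain is either closed or has type $00$, $01$ or $11$, according to the heights of its ends. A closed chain has at least two wires, since adjacent nodes are not matched. For a chain with $s$ wires we define a nonnegative *excess* as follows.

| chain | variation | excess | $s-\text{variation}-\text{excess}$ |
|---|---|---|---|
| closed | $0$ | $s-2$ | $2$ |
| $00$ or $11$, $s=1$ | $0$ | $0$ | $1$ |
| $00$ or $11$, $s\ge2$ | $1$ | $s-2$ | $1$ |
| $01$ | $1$ | $s-1$ | $0$ |

Let $\Delta_2$ be the total excess, and let $N_\circ,N_{00},N_{11}$ count the closed chains and those of types $00$ and $11$. The remaining joints pair ends of height $0$ with ends of height $1$, so $N_{00}=N_{11}$. Counting all wires gives
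$$k(\ell F+t)=2k\mu+\Delta_1+\Delta_2+2N_\circ+2N_{00}. \tag{3}$$

At most $t$ loops pass through the seam. If any other loop is not a closed chain, then all its chains in the last copy it visits have type $00$. Call a $00$-chain *bad* if its loop passes through the seam or contains a second $00$-chain. Let $\Delta_3$ be the number of bad chains. Then $\nu(M)\le t+N_\circ+N_{00}-\Delta_3/2$, and (3) yields
$$\nu(M)-\ell V/4\le t+2ke-\tfrac12(\Delta_1+\Delta_2+\Delta_3). \tag{4}$$

*Step 2: counting matchings.* Fix $h$, for which there are at most $3^V$ choices. List the nodes of height less than $1$ copy by copy, within each copy putting those of height $0$ first. Choose the order so that each listed node, apart from some *roots*, has a *parent wire* to an input or an earlier node of its copy. These choices depend only on $h$.

One root is needed for each component of $\{h=0\}$ with no wire to an input. One is needed for each component of $\{h=\frac12\}$ with no wire to anything of height $0$. Raising all components of the first kind by $\frac12$ lowers the variation by at least $\frac12$ per component. The same holds, separately, for the second kind. By (2) there are at most $4\Delta_1$ roots.

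Now go through the list and reveal the partner of each node $x$ whose partner is still unknown. The joints between terminals are known from the start. If $x$ is not a root, predict its partner as follows: leave $x$ along its parent wire, follow known joints, and stop at the first node whose partner is unknown. Call $x$ *exceptional* if it is a root or the prediction is wrong. Then $M$ is determined by $h$, the exceptional nodes and their partners.

We claim that the prediction is right if the parent wire lies in a chain that has excess $0$ and is not bad. A parent wire has no end of height $1$, so there are two cases.

- The chain is closed and has two wires. They join $x$ to an earlier node $y$, and $M(y)$ to $M(x)$. Since $M(y)$ is known, we arrive at $M(x)$.
- The chain has type $00$ and at most two wires. As it is not bad, the rest of its loop lies in earlier copies. If it has one wire, the joint at the other end of that wire is known. If it has two, then $h(x)=\frac12$, and the joints at both ends of the chain are known. Either way the joint at $x$ is the only unknown joint of the loop, so we arrive at $M(x)$.

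A chain of positive excess has at most three wires per unit of excess, and distinct nodes have distinct parent wires. Hence the number $r$ of exceptional nodes is at most $4\Delta_1+3\Delta_2+2\Delta_3$. By (4), $M$ contributes at most $n^{t+2ke-r/8}$ to (1). The sum is therefore at most
$$n^{t+2ke}\,3^V\sum_r\binom VrV^rn^{-r/8}\le n^{t+2ke}\,6^V.\qquad∎$$

### 3.3. Planar networks of arbitrary size

We use the following theorem of Lipton and Tarjan [LT80]. From a planar graph with $F$ vertices one can delete $O(F/\sqrt s)$ vertices so that every remaining component has at most $s$ vertices.

**Proposition 3.4.** *For fixed $\ell$, with probability tending to $1$ as $n\to\infty$, all planar networks $\Gamma$ simultaneously satisfy*
$$\|[\![\Gamma]\!]\|\le24^{F}n^{e(\Gamma)}, \tag{5}$$
*where $F$ is the number of nodes of $\Gamma$.*

*Proof.* Put $s=(\log n)^3$ and $k=\lceil(\log n)^2\rceil$. Up to reordering the terminals, there are at most $(F+2)^{\ell F}$ connected networks with $F\ge1$ nodes. Each has at most $\ell F$ terminals. For large $n$, Lemma 3.3 and Markov's inequality show that
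$$\|[\![\Gamma]\!]\|\le12^Fn^{e(\Gamma)} \tag{6}$$
holds for all of them with $F\le s$, except with probability at most
$$\sum_{F\ge1}\big((s+2)^\ell n^\ell4^{-k}\big)^F=o(1).$$
A single wire between two terminals satisfies (6) with equality. So we may assume (6) for every network whose components have at most $s$ nodes.

Let $\Gamma$ be planar. By the separator theorem there is a set $J$ of $O(\ell F/\sqrt s)$ wires whose removal leaves components with at most $s$ nodes, each wire of $J$ joining two different components. Write a marking as $G_1\cup G_2$, where $G_1$ consists of the pairs that meet two components. There are at most $2^{|J|}$ choices of $G_1$.

Fix $G_1$. Let $J'$ consist of $J$ and all wires at nodes covered by $G_1$, so that $|J'|\le(2\ell+1)|J|$. Delete the covered nodes, the wires of $J'$ and the terminals on these wires. Attach a new input to each port that has become free. The resulting network $\Gamma'$ satisfies (6). Also
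$$t(\Gamma')\le t(\Gamma)+2|J'|,\qquad\mu(\Gamma)\le\mu(\Gamma')+|J'|,$$
so $e(\Gamma')\le e(\Gamma)+|J'|$.

Fix the indices on $J'$ as well, in one of $n^{|J'|}$ ways. The sum over $G_2$ and the remaining indices is a submatrix of $[\![\Gamma']\!]$, padded with zeros and multiplied by a scalar of modulus at most $1$. Consequently
$$\|[\![\Gamma]\!]\|\le2^{|J|}n^{2|J'|}\,12^Fn^{e(\Gamma)}.$$
Since $|J'|\log n=O(\ell^2F/\sqrt{\log n})$, the first two factors together are at most $2^F$ for large $n$. ∎

## 4. Traces with prescribed moments

This section is devoted to the following theorem. As before, $g$ is a standard Gaussian tensor of order $\ell$, now viewed as a form of degree $\ell$.

**Theorem 4.1.** *Fix $\ell\ge3$. With probability tending to $1$ as $n\to\infty$, the following holds for every real $\eta$ with $|\eta|\le3000^{-\ell}$. There are self-adjoint $Y_1,\dots,Y_n$ in a tracial von Neumann algebra such that $\sum_iY_i^2\preceq25n$ and*
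$$\tau(f(\underline Y))=\sigma(f)+\eta\,n^{-\ell/4}\langle\Pi g,f\rangle\qquad\text{whenever }\deg f\le\ell. \tag{7}$$

From now on we assume (5) and fix a real $\varepsilon$ with $|\varepsilon|\le2000^{-\ell}$. The rest of the proof is deterministic.

### 4.1. Paths and diagrams

A *path* of length $m\ge0$ is a sequence $(c_0,i_1,c_1,\dots,i_m,c_m)$ of *labels* $c_j\in\mathbb Z/\ell$ and indices $i_j\in\{1,\dots,n\}$, with $c_j-c_{j-1}=\pm1$. The paths form a basis of a real $*$-algebra $\mathcal A$. Its product is concatenation, or zero if the labels do not match. Its involution is reversal, and its unit is the sum of the $\ell$ paths of length zero.

**Definition 4.2.** A *diagram* $D$ is a finite connected plane graph, possibly a single vertex, with the following data.

(a) The vertices carry labels in $\mathbb Z/\ell$, and the labels of neighbors differ by $\pm1$. The boundary of each bounded face is a cycle of length $\ell$ on which every label occurs.

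(b) The counterclockwise boundary walk is written as $\alpha\beta^{-1}$. Here the *lower side* $\alpha$ and the *upper side* $\beta$ are walks from a vertex $p$ to a vertex $q$.

Diagrams are taken up to orientation-preserving homeomorphism. "Face" will mean bounded face, and $F(D)$ is the number of faces.

An edge with labels $c,c+1$ has color $c$. The dual of $D$ is then a planar network: its nodes are the faces, its wires are the edges, and its inputs and outputs are the steps of $\alpha$ and $\beta$. We use the notation of Section 3 for $D$ through this network. We regard $D[G]$ and $[\![D]\!]$ as matrices indexed by pairs of paths, supported on the pairs whose labels are those of $\alpha$ and $\beta$.

A diagram with $F$ faces and sides of lengths $a,b$ has $E=(\ell F+a+b)/2$ edges. There are at most $12^E$ rooted planar maps with $E$ edges [Tut63]. Each has at most $\ell2^E$ labelings and $2^E$ markings. Thus
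$$\#\{\text{marked diagrams with parameters }F,a,b\}\le\ell\,7^{\ell F+a+b}. \tag{8}$$

For a set $A$ of faces, let $\rho(A)$ be the number of edges with exactly one side in $A$. A single face has $\rho=\ell$. Call $D$ *irreducible* if $\rho(A)>\ell$ whenever $|A|\ge2$ (cf. [BG14]). Define
$$H=\sum_{D\text{ irreducible}}\varepsilon^{F(D)}[\![D]\!]. \tag{9}$$
By (5) and (8), every entry converges absolutely.

Moving $p$ and $q$ along the boundary, or reflecting $D$, affects neither irreducibility nor the reduced value as a function of the boundary indices. So there is a linear functional $\varphi$ on $\mathcal A$, vanishing on paths with $c_0\ne c_m$, such that
$$\varphi(uv^*)=H(u,v),\qquad\varphi(uv)=\varphi(vu),\qquad\varphi(u^*)=\varphi(u)$$
for all paths $u,v$. Our task is to prove $H\succeq0$.

### 4.2. Caps and cores

Join $p$ to $q$ by an auxiliary edge through the unbounded region. On the sphere it divides this region into a *lower exterior* along $\alpha$ and an *upper exterior* along $\beta$. Call a set $S$ of faces *regular* if $S$ with the lower exterior, and its complement $S^c$ with the upper exterior, are both connected in the dual graph.

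In a plane graph, inclusion-minimal edge cuts are dual to cycles. So for regular $S$ the $\kappa(S)$ edges between these two sets form a simple walk from $p$ to $q$, trivial if $p=q$. Cutting along it gives two diagrams with face sets $S$ and $S^c$. The inverse operation glues a simple upper side to an equally labeled simple lower side.

Being a cut function, $\kappa$ satisfies
$$\kappa(S\cup S')+\kappa(S\cap S')\le\kappa(S)+\kappa(S'), \tag{10}$$
$$\kappa(S\setminus A)+\rho(A\setminus S)\le\kappa(S)+\rho(A). \tag{11}$$
Both are checked one edge at a time. By (10), among the subsets of $A$ that minimize $\kappa$ there is a least one. We denote it by $\operatorname{low}(A)$.

**Lemma 4.3.** *If $A^c$ together with the upper exterior is connected, then $\operatorname{low}(A)$ is regular.*

*Proof.* Let $S=\operatorname{low}(A)$. A component of $S$ not attached to the lower exterior could be removed from $S$. A component of $S^c$ not attached to the upper exterior lies in $A$ and could be added to $S$. Either change would strictly decrease $\kappa$. ∎

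For a marked diagram $(D,G)$ define
$$S_0=\operatorname{low}(\text{all faces}),\qquad S_{j+1}=\operatorname{low}(S_j\setminus P_j), \tag{12}$$
where $P_j$ is the set of faces in $S_j$ that have a $G$-partner outside $S_j$. Each face in $P_j$ is adjacent to $S_j^c$, so all $S_j$ are regular by Lemma 4.3 and induction. The sequence decreases to a set $S_\infty$, and no pair of $G$ joins $S_\infty$ to its complement.

Exchanging the two sides gives sets $R_0\supseteq R_1\supseteq\dots\supseteq R_\infty$ in the same way. Since $R_0^c$ minimizes $\kappa$, we have $S_0\subseteq R_0^c$.

**Definition 4.4.** A *cap* is a diagram whose upper side is simple and in which the set of all faces is the only minimizer of $\kappa$. A *core* is a marked diagram with two simple sides and $S_\infty=R_\infty=\varnothing$.

**Proposition 4.5.** *Cutting along $S_\infty$ and $R_\infty^c$ is a bijection from marked diagrams to triples consisting of a marked cap, a core and a reflected marked cap, with matching labels on the sides to be glued. A diagram is irreducible if and only if its three pieces are.*

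*Proof.* We have $S_\infty=\operatorname{low}(S_\infty)$, so the lower piece is a cap. Likewise the upper piece is a reflected cap. No pair of $G$ meets two pieces.

Now take any marked diagram $D_0$ with simple sides. Glue to it a marked cap with face set $Z$ and a reflected marked cap with face set $Z'$. For a set $S$ of faces of the result, (10) gives
$$\kappa(S\cup Z)\le\kappa(S)+\kappa(Z)-\kappa(S\cap Z)<\kappa(S)\qquad\text{unless }Z\subseteq S.$$
By symmetry, $\kappa(S\setminus Z')<\kappa(S)$ unless $S\cap Z'=\varnothing$. Hence for $A\supseteq Z$, every minimizer among the subsets of $A$ contains $Z$ and avoids $Z'$. On such sets $\kappa$ is the cut function of $D_0$.

By induction, the sets (12) of the glued diagram are those of $D_0$ with $Z$ added. The same holds for the $R_j$ and $Z'$. So $S_\infty=Z$ and $R_\infty=Z'$ exactly when $D_0$ is a core. This proves the bijection.

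Pieces of an irreducible diagram are irreducible. For the converse it suffices to glue one irreducible cap, with face set $Z$, to an irreducible diagram. Suppose $A$ meets both $Z$ and $Z^c$. Then $\kappa(Z\setminus A)>\kappa(Z)$, and (11) gives $\rho(A)>\rho(A\setminus Z)\ge\ell$. ∎

Put
$$L=\sum_{D\text{ irreducible cap}}\varepsilon^{F(D)}[\![D]\!],\qquad Q=\sum_{(D,G)\text{ irreducible core}}(-1)^{|G|}\varepsilon^{F(D)}D[G].$$
The upper side of a cap is no longer than its lower side, so each row of $L$ has finite support. Gluing corresponds to matrix multiplication. Proposition 4.5 therefore gives
$$H=LQL^t \tag{13}$$
as an identity of power series in $\varepsilon$. The entries of $L$ converge absolutely by (5) and (8). The convergence of $Q$ is shown next.

### 4.3. Positivity

**Lemma 4.6.** *Let $D$ be a diagram with simple sides and $F$ faces. Then*
$$\Big\|\sum_{G:\ (D,G)\text{ is a core}}(-1)^{|G|}D[G]\Big\|\le24^F\cdot\#\{\text{markings of }D\}.$$

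*Proof.* For a core $(D,G)$, write the chain
$$\varnothing=S_\infty\subseteq\dots\subseteq S_1\subseteq S_0\subseteq R_0^c\subseteq R_1^c\subseteq\dots\subseteq R_\infty^c$$
as $U_0\subseteq\dots\subseteq U_r$. Call the sets $U_i\setminus U_{i-1}$ *layers*. Let $G^\times$ consist of the pairs of $G$ that meet two layers.

Adding or deleting pairs inside layers changes none of the sets $P_j$ or their upper counterparts, and hence does not change the chain. So $G^\times$ determines the layers. The cores with a given $G^\times$ are obtained by choosing, independently in each layer, any marking of the faces not covered by $G^\times$. It suffices to bound the sum over these cores by $24^F$.

Cut $D$ along all the $U_i$. In the dual network of the $i$th piece, replace each covered face by $\ell$ terminals. They are inputs if its partner lies in an earlier layer, and outputs otherwise. Call the resulting planar network $\Gamma_i$. The sum in question is $\pm n^{-\ell|G^\times|/2}$ times the product of the matrices $[\![\Gamma_i]\!]$, each tensored with an identity for the pairs that skip its layer. By (5), its norm is at most
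$$24^F\,n^{-\ell|G^\times|/2+\sum_ie(\Gamma_i)}. \tag{14}$$

Counting terminals gives
$$\sum_it(\Gamma_i)=2\ell|G^\times|+\sum_i\big(\kappa(U_{i-1})+\kappa(U_i)\big).$$
Also, $\mu(\Gamma_i)$ is the minimum of $\kappa(S)$ over certain sets $U_{i-1}\subseteq S\subseteq U_i$. These are the sets that contain the faces of the layer with an earlier partner and avoid those with a later partner.

For the layer $S_j\setminus S_{j+1}$, such sets lie in $S_j\setminus P_j$. Hence $\mu(\Gamma_i)\ge\kappa(S_{j+1})\ge\kappa(S_j)$. The upper layers are symmetric. Both boundaries of the middle layer minimize $\kappa$ globally. In every case
$$2\mu(\Gamma_i)\ge\kappa(U_{i-1})+\kappa(U_i),$$
so the exponent in (14) is nonpositive. ∎

**Proposition 4.7.** *The entries of $Q$ converge absolutely as power series in $\varepsilon$, and $Q\succeq0$. Consequently $H\succeq0$.*

*Proof.* Split a diagram with simple sides at the common vertices of its two sides. Unless it is a point, this expresses it uniquely as a concatenation of *blocks*. A block is a single edge, or a *disc* whose sides meet only at their endpoints. A disc has $F\ge1$ faces and side lengths $a,b\ge1$ with $a+b\le\ell F$.

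Faces in different blocks are not adjacent, and $\kappa$ and $\rho$ are additive over blocks. Thus (12) runs independently in each block. A marked diagram with simple sides is therefore an irreducible core exactly when all its blocks are.

For matrices indexed by paths, put
$$(A\circ B)(u,v)=\sum_{u=u'u'',\ v=v'v''}A(u',v')B(u'',v'').$$
This product is associative. It preserves positive semidefiniteness, since it is obtained from $A\otimes B$ by applying the multiplication map on both sides. Let $I_a$ be the identity on paths of length $a$, so that $I_a\circ I_b=I_{a+b}$. Let $K$ be the part of $Q$ contributed by single discs. Reflection shows that $K$ and $Q$ are symmetric. Removing the last block gives
$$Q=I_0+Q\circ(I_1+K). \tag{15}$$

Let $K_{a,b}$ be the part of $K$ with side lengths $a,b$, and put $\lambda_a=\sum_b\|K_{a,b}\|$. By Lemma 4.6 and (8),
$$\sum_{a\ge1}2^a\lambda_a\le\sum_{F\ge1}\ell(\ell F)^2\,98^{\ell F}(24|\varepsilon|)^F\le\sum_{F\ge1}\big(1176^\ell|\varepsilon|\big)^F\le1. \tag{16}$$
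Here we used $\ell(\ell F)^2\le4^{\ell F}$ and $24\le3^\ell$. The same estimate proves absolute convergence for $K$, and then for $Q$ by (15). Moreover $K\succeq-\sum_a\lambda_aI_a$.

Write $\succeq_m$ for the semidefinite order on paths of length at most $m$. We show by induction that
$$Q\succeq_m\tfrac12\,Q\circ I_1\succeq_m0. \tag{17}$$
This is clear for $m=0$. Assume it for $m-1$. If $A\succeq_{m-1}0$, and $B\succeq0$ is supported on paths of positive length, then $A\circ B\succeq_m0$. It follows that $Q\circ I_1\succeq_m0$ and $2\,Q\circ I_a\succeq_mQ\circ I_{a+1}$ for $a\ge1$. By (16),
$$Q\circ K\succeq_m-\sum_a\lambda_a\,Q\circ I_a\succeq_m-\sum_a2^{a-1}\lambda_a\,Q\circ I_1\succeq_m-\tfrac12\,Q\circ I_1 .$$
Substituting in (15) proves (17). Finally $H\succeq0$ by (13). ∎

### 4.4. Proof of Theorem 4.1

Take $\varepsilon=2^{\ell/2-1}\eta$, so that $|\varepsilon|\le2000^{-\ell}$. By Proposition 4.7, $\tau=\varphi/\ell$ is a unital positive tracial functional on $\mathcal A$. Define symmetric elements
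$$Y_i=\frac1{\sqrt2}\sum_{c\in\mathbb Z/\ell}\big((c,i,c+1)+(c+1,i,c)\big).$$
The vector $y_m=(\tau(w(\underline Y)))_{\deg w=m}$ equals
$$y_m=\frac{2^{-m/2}}\ell\sum_D\varepsilon^{F(D)}[\![D]\!]. \tag{18}$$
The sum runs over irreducible diagrams with side lengths $m$ and $0$, and $[\![D]\!]$ is read as a function of the $m$ boundary indices.

*Boundedness.* By (5) and (8),
$$|y_m|\le2^{-m/2}\,7^mn^{m/4}\sum_{F\ge0}(24\cdot7^\ell|\varepsilon|)^F\le2\,(5n^{1/4})^m .$$
Apply the GNS construction to the complex $*$-algebra generated by the $Y_i$. For each element $x$ of it, $\tau(x^*Y_i^{2m}x)\le C_x(5n^{1/4})^{2m}$. Iterating the Cauchy–Schwarz inequality shows that $Y_i$ acts boundedly. The cyclic vector is a trace vector, so it defines a faithful normal tracial state on the generated von Neumann algebra.

The polynomial $(\sum_iX_i^2)^m$ has norm $n^{m/2}$. Hence $\tau((\sum_iY_i^2)^m)\le2(25n)^m$ for all $m$, which gives $\sum_iY_i^2\preceq25n$.

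*Moments.* Let $m\le\ell$. A diagram in (18) has $\rho(\text{all faces})\le m$. By irreducibility it is a tree, or else $m=\ell$ and it is a single $\ell$-gon.

Rooted plane trees with $m/2$ edges correspond to noncrossing pairings of $m$ points, and each has $\ell2^{m/2}$ labelings. So the trees contribute exactly $\sigma$. The $2\ell$ labelings of the $\ell$-gon give the rotations and reversals of $T$. They contribute $2^{1-\ell/2}\varepsilon\,\Pi T=\eta n^{-\ell/4}\Pi g$. This is (7). ∎

## 5. Volumes and the tracial Gram matrix method

In this section we use Theorem 4.1 to compare $\mathcal P$ with $\Theta^2$. The letter $C$ denotes absolute constants.

### 5.1. The volume theorem

Fix $d\ge2$. Let $\mathcal V$ be either $\mathcal V_{2d}$ or $\bigoplus_{k\le2d}\mathcal V_k$, and put $N=\dim\mathcal V\ge n^{2d}/(4d)$. For a cone $\mathcal C$ let
$$\widehat{\mathcal C}=\{f\in\mathcal C\cap\mathcal V:\sigma(f)\le1\}.$$
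The volumes of $\widehat{\mathcal P}$ and $\widehat{\Theta^2}$ have the same ratio as the volumes of their bases in the hyperplane $\sigma=1$.

**Theorem 5.1.** *There is an absolute constant $C$ such that for every $d\ge2$, every $n\ge n_0(d)$ and either choice of $\mathcal V$,*
$$C^{-d}n^{-d/2}\le\operatorname{vrad}\widehat{\Theta^2}\le\operatorname{vrad}\widehat{\mathcal P}\le C^dn^{-d/2}.$$

*Proof.* *Lower bound.* Let $W$ be the vector of all words of degree $d$, or of degree at most $d$ in the inhomogeneous case. Put $r=W^*W$, so that $\sigma(r)\le2\cdot4^dn^d$. Let
$$\mathcal O=\{\Pi(W^*AW):A=A^t,\ \|A\|\le1\}.$$
For such $A$ we have $0\preceq I+A\preceq2I$. Therefore
$$\frac{\Pi r+\mathcal O}{2\sigma(r)}\subseteq\widehat{\Theta^2}. \tag{19}$$

A standard Gaussian vector in $\mathcal V$ can be written as $\gamma=\sum_k\Pi g_k$, with independent Gaussian tensors $g_k$ of the relevant orders. Splitting words in the middle gives $g_k=W^*A_kW$, where $A_k$ consists of one Gaussian block with at most $n^d$ rows and columns. An $a\times b$ Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$ [DS01]. So the symmetric part $A$ of $\sum_kA_k$ satisfies $\gamma=\Pi(W^*AW)$ and $\mathbb E\|A\|\le5dn^{d/2}$. Hence
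$$\mathbb P\big(\gamma\in10d\,n^{d/2}\,\mathcal O\big)\ge\tfrac12. \tag{20}$$
Lemma 2.1(a) and (19) give
$$\operatorname{vrad}\widehat{\Theta^2}\ge\frac{\sqrt N}{40d\,n^{d/2}\cdot4^{d+1}n^d}\ge C^{-d}n^{-d/2}.$$

*Upper bound for forms.* Write $f_k$ for the part of $f$ of degree $k$. Apply Theorem 4.1 with $\ell=2d$ and $\eta=\pm3000^{-2d}$. With probability at least $1/2$,
$$|\langle\Pi g,f_{2d}\rangle|\le3000^{2d}n^{d/2}\qquad\text{for all }f\in\widehat{\mathcal P}. \tag{21}$$
By Lemma 2.1(b), the projection of $\widehat{\mathcal P}$ to $\mathcal V_{2d}$ has volume radius at most $C^dn^{-d/2}$. This settles the homogeneous case.

*Upper bound in general.* We claim that $|f_k|\le n^{O_d(1)}$ for all $f\in\widehat{\mathcal P}$ and all $k$. By downward induction it suffices to show
$$|f_k|\le n^{O_d(1)}\Big(1+\sum_{j>k}|f_j|\Big). \tag{22}$$

For $k\ge3$, evaluate $f$ on the tuples of Theorem 4.1 with $\ell=k$ and $\eta=\pm3000^{-k}$. Their moments of degree at most $2d$ are bounded by $n^{O_d(1)}$. So with probability at least $1/2$, the right side of (22) bounds $|\langle\Pi g,f_k\rangle|$. This is the modulus of a centered Gaussian variable with standard deviation $|f_k|$, and (22) follows.

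For $k=1,2$ we may assume $f_k\ne0$. Let $\underline s$ be a free semicircular family. For $k=2$, view $f_2$ as a symmetric matrix and evaluate $f$ on $(I-f_2/|f_2|)^{1/2}\underline s$. For $k=1$, evaluate it on $\underline s-f_1/|f_1|$. In each case the moments of degree less than $k$ are unchanged, and the trace of $f_k$ drops by $|f_k|$. This gives (22). For $k=0$ use $0\le\sigma(f)\le1$.

Thus $\widehat{\mathcal P}$ lies in the product of its projection to $\mathcal V_{2d}$ and a ball of radius $n^{O_d(1)}$ and dimension $N'=O_d(N/n)$. Since $B_{N-N'}\times B_{N'}\subseteq\sqrt2B_N$,
$$\operatorname{vrad}\widehat{\mathcal P}\le\sqrt2\,\big(C^dn^{-d/2}\big)^{1-N'/N}n^{O_d(N'/N)}=(\sqrt2+o(1))\,C^dn^{-d/2}.\qquad∎$$

In particular, in this range no stronger certificate can enlarge the volume radius by more than a factor $C^{2d}$, as long as it is valid in all tracial von Neumann algebras.

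### 5.2. Random forms

For $f\in\mathcal V_{2d}$, let $\operatorname{opt}(f)$ be the supremum of $\tau(f(\underline Y))$ over self-adjoint tuples with $\sum_iY_i^2\preceq1$ in tracial von Neumann algebras. With $r=\sum_{\deg w=d}w^*w$, put
$$\lambda_{\mathcal C}(f)=\inf\{\lambda\ge0:\lambda r-f\in\mathcal C\}.$$
The tracial Gram matrix method computes $\lambda_{\Theta^2}(f)$ by one semidefinite program of order $n^d$.

**Corollary 5.2.** *Fix $d\ge2$, and let $f$ be a standard Gaussian vector in $\mathcal V_{2d}$. With probability tending to $1$ as $n\to\infty$,*
$$C^{-d}n^{d/2}\le\operatorname{opt}(f)\le\lambda_{\mathcal P}(f)\le\lambda_{\Theta^2}(f)\le3n^{d/2}.$$

*Proof.* Write $f=\Pi g$. The middle flattening of $g$ has norm at most $3n^{d/2}$ with probability tending to $1$ [DS01]. Its symmetric part is a tracial Gram matrix for $f$, which gives the last inequality. The two middle inequalities hold because $r(\underline Y)\preceq1$ when $\sum_iY_i^2\preceq1$, and because symmetric elements of $\Theta^2$ lie in $\mathcal P$.

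For the first inequality, divide the tuple of Theorem 4.1 by $5\sqrt n$. This gives
$$\operatorname{opt}(f)\ge(25n)^{-d}\big(\sigma(f)+3000^{-2d}n^{-d/2}|f|^2\big).$$
With probability tending to $1$ we have $|f|^2\ge n^{2d}/(8d)$. The term $\sigma(f)$ is centered Gaussian with variance at most $16^dn^d$, so it is negligible against $n^{3d/2}$. ∎

**Remark 5.3.** The upper bound in Corollary 5.2 shows that for even $\ell$ the scale $n^{-\ell/4}$ in Theorem 4.1 is optimal up to a factor depending on $\ell$. The maximum of the same form over the scalar unit ball is only $O_d(\sqrt n)$, by the usual net argument. So the Gram matrix bound is far from the scalar maximum, while operators attain it up to a constant.

**Remark 5.4.** Let $\mathcal P_{\rm mat}\supseteq\mathcal P$ be the cone of symmetric polynomials with nonnegative trace on all tuples of symmetric matrices. We do not know whether the traces of Theorem 4.1 can be approximated by matrices, and we prove no upper bound for $\widehat{\mathcal P_{\rm mat}}$.

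Theorem 5.1 does show what an analog of Blekherman's theorem for matrices would entail. Suppose that $\operatorname{vrad}\widehat{\mathcal P_{\rm mat}}/\operatorname{vrad}\widehat{\Theta^2}\to\infty$ for some fixed $d$. Then $\operatorname{vol}\widehat{\mathcal P}/\operatorname{vol}\widehat{\mathcal P_{\rm mat}}\to0$. Asymptotically almost every matrix trace inequality of that degree would then fail in some tracial von Neumann algebra, and so would witness the failure of Connes' conjecture.

## 6. Conclusions

In fixed degree and many variables, sums of hermitian squares and commutators have, up to a constant, the same volume radius as all trace inequalities valid in tracial von Neumann algebras. The reason is that, in even degree, a typical perturbation of the semicircular moments is realized by operators up to a constant fraction of the size that the Gram matrix test permits.

Two questions remain. The first is whether the same holds for matrices. The second is the true dependence of the volume radius ratio on the degree, for which our bound is exponential.
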